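# A Short Proof of the Semi-continuity Characterization of Basic Constraint Qualifications in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a system of continuous convex inequalities in a reflexive Banach space whose sup-function is continuous, and a boundary point of the solution set near which the supremum is attained. Ye and Li related the BCQ and the Abadie CQ at such a point, relative to a closed convex set $C$ containing it, to the upper semi-continuity of two cones. We give a short proof of their theorems that uses only weak compactness, the bipolar theorem and the elementary subdifferential rules. It also shows that each qualification is equivalent to semi-continuity of its two cones restricted to $C$, with no further condition on $C$. Their theorem on constrained best approximation is proved directly as well.

**Keywords** system of convex inequalities, basic constraint qualification, Abadie constraint qualification, penalty function, best approximation

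**MR Subject Classification** 90C34, 90C25; 41A65

## 1 Introduction

Let $C$ be a closed convex set in a real Banach space $X$, and let $g_i:X\to\mathbb R$ ($i\in I$) be continuous convex functions, where $I$ is any nonempty set. We study the system
$$g_i(x)\le 0,\qquad i\in I. \tag{SCI}$$
Write $G=\sup_{i\in I}g_i$, $S=\{z:G(z)\le0\}$ and $K=C\cap S$. Throughout, $G$ is assumed finite and continuous, and $K$ nonempty.

The basic constraint qualification (BCQ) asks that every normal to $K$ be generated by normals to $C$ and subgradients of active constraints. For $C=X=\mathbb R^n$, at boundary points near which the supremum is attained, Li, Nahak and Singer [1] characterized the BCQ and the Abadie CQ by upper semi-continuity. Ye and Li [2, Theorems 3.1 and 3.2] extended this to reflexive $X$ and general $C$. Their proof gives $X$ a locally uniformly convex, Fréchet differentiable norm and projects onto relaxed feasible sets. It then invokes the continuity of the duality map, a theorem on the strong CHIP and a lemma adapted from [1]. Subspaces $C$ are treated by a further Hahn–Banach argument.

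One step of that proof, the approximation of normals, also follows from a later formula of Cabot and Thibault [3] for normal cones to sublevel sets. That formula rests on the sequential subdifferential calculus of [4]. Hantoute and Svensson [5] reach it through $\varepsilon$-subdifferential calculus and the Brøndsted–Rockafellar theorem; see [6] for recent related formulas.

The proof in Section 3 needs none of these tools. It consists of three short lemmas, whose origins are as follows.

- Lemma 3.1 approximates normals by minimizing one penalized function in the given norm. Its statement is known from [3]. The method is the classical one of McShane [7]. The closest argument we know is that of Börgens, Kanzow, Mehlitz and Wachsmuth [8, Proposition 3.3], who treat differentiable data in reflexive spaces and also use Ekeland's principle.
- Lemma 3.2 recovers $\partial G(x)$ from active subgradients at nearby points, an idea of Valadier [9]. It is a variant of [1, Lemma 2.2] and [2, Lemma 3.1] in which only points of $C$ are used.
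- Lemma 3.3 condenses the limiting argument in the necessity proof of [2].

Using only points of $C$ in Lemma 3.2 removes the separate treatment of subspaces. It also strengthens the result: under the remaining hypotheses of [2], the implication (iv)$\Rightarrow$(iii) of Theorem 3.1 below holds for every closed convex $C$. This seems to be new. Section 4, which is independent of Section 3, treats the best approximation theorem [2, Theorem 4.1].

## 2 Preliminaries

We write $\operatorname{cone}A$ for the smallest convex cone containing $A$ and $0$, and $\overline A$ for the norm closure. The negative polar $A^\circ$ is taken in the pairing of $X$ with $X^*$. As in [2], $N_D(z)=(D-z)^\circ$ for a convex set $D$ and **every** $z\in X$. The duality map is
$$J(z)=\{z^*\in X^*:\langle z^*,z\rangle=\|z\|^2=\|z^*\|^2\}=\partial\big(\tfrac12\|\cdot\|^2\big)(z).$$

For $z\in X$ put
$$\mathcal I(z)=\{i:g_i(z)=G(z)\},\qquad \mathcal N'(z)=\operatorname{cone}\bigcup_{i\in\mathcal I(z)}\partial g_i(z),$$
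and for $z\in S$ put
$$I(z)=\{i:g_i(z)=0\},\qquad N'(z)=\operatorname{cone}\bigcup_{i\in I(z)}\partial g_i(z).$$
If $i\in\mathcal I(z)$, then $\partial g_i(z)\subseteq\partial G(z)$, because $g_i\le G$ with equality at $z$. If $x\in\operatorname{bd}S$, then $G(x)=0$, so $N'(x)=\mathcal N'(x)$.

**Definition 2.1** *At $x\in K$, the system* (SCI) *satisfies the BCQ relative to $C$ if $N_K(x)=N_C(x)+N'(x)$. It satisfies the Abadie CQ relative to $C$ if $N_K(x)$ is the weak\* closure of $N_C(x)+N'(x)$.*

**Definition 2.2** *Let $x\in D\subseteq X$. A multifunction $Q:X\to2^{X^*}$ is (W)-upper Kuratowski semi-continuous, briefly (W)-usc, at $x$ restricted to $D$ if $y^*\in Q(x)$ whenever $x_k\in D$, $x_k\to x$ in norm, $y_k^*\in Q(x_k)$ and $y_k^*\to y^*$ weakly. For $D=X$ the words "restricted to $D$" are dropped.*

Taking $x_k=x$ shows that $Q(x)$ is then norm closed.

We use the following textbook rules; see [10, Chapter 2].

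**Proposition 2.1** *Let $f,h:X\to\mathbb R$ be continuous and convex, and let $D$ be closed and convex.*

(a) *$f$ is locally Lipschitz and $\partial f(z)\ne\emptyset$ for all $z$. If $f$ is $L$-Lipschitz on an open set, its subgradients there have norm at most $L$.*

(b) *$\partial(f+h)(z)=\partial f(z)+\partial h(z)$, and $\partial f^+(z)\subseteq\operatorname{cone}\partial f(z)$, where $f^+=\max\{f,0\}$.*

(c) *A point $z\in D$ minimizes $f$ on $D$ if and only if $0\in\partial f(z)+N_D(z)$.*

By the bipolar theorem, $N_D(z)^\circ=\overline{\operatorname{cone}(D-z)}$, and $M^{\circ\circ}=M$ for each weak\* closed convex cone $M\subseteq X^*$. When $X$ is reflexive, the norm, weak and weak\* closures of a convex subset of $X^*$ agree.

## 3 Characterizations of the BCQ and the Abadie CQ

In this section $X$ is reflexive, $x\in C\cap\operatorname{bd}S$, and $\mathcal I(z)\neq\emptyset$ for all $z$ near $x$. To treat both qualifications at once, let $(\Phi,\Psi)$ be either of the pairs
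$$\Phi(z)=N_C(z)+\mathcal N'(z),\qquad \Psi(z)=N_C(z)+\operatorname{cone}\partial G(z); \tag{B}$$
$$\Phi(z)=\overline{N_C(z)+\mathcal N'(z)},\qquad \Psi(z)=\overline{N_C(z)+\operatorname{cone}\partial G(z)}. \tag{A}$$
The equality $N_K(x)=\Phi(x)$ is the BCQ in case (B) and the Abadie CQ in case (A). In both cases $\Phi(z)\subseteq\Psi(z)$ are convex cones, and
$$\langle z^*,w-z\rangle\le0\quad\text{if } z^*\in\Psi(z),\ w\in C,\ G(w)\le G(z). \tag{3.1}$$
Indeed, this inequality holds for $z^*\in N_C(z)$ and for $z^*\in\partial G(z)$, and it is preserved by nonnegative combinations and limits. Taking $z=x$ gives
$$\Phi(x)\subseteq\Psi(x)\subseteq N_K(x). \tag{3.2}$$
The first two lemmas reverse these inclusions.

**Lemma 3.1** *If $\Psi$ is (W)-usc at $x$ restricted to $C$, then $N_K(x)\subseteq\Psi(x)$.*

*Proof* Let $y^*\in N_K(x)$. For $k\ge1$ set
$$f_k(z)=\|z-x\|^2-\langle y^*,z-x\rangle+kG^+(z),\qquad A_k=\{z\in C:f_k(z)\le0\}.$$
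The sets $A_k$ decrease and contain $x$. They are closed, convex and contained in the ball of radius $\|y^*\|$ about $x$, hence weakly compact. Being weakly lower semi-continuous, $f_k$ therefore attains its minimum over $C$ at some $x_k\in A_k$.

A point $z$ belonging to every $A_k$ has $G^+(z)=0$. Thus $z\in K$ and $\|z-x\|^2\le\langle y^*,z-x\rangle\le0$, so $z=x$. Consequently $x$ is the only weak cluster point of $\{x_k\}$. Hence $x_k\to x$ weakly, and
$$\|x_k-x\|^2\le\langle y^*,x_k-x\rangle\to0.$$
By Proposition 2.1(b) and (c),
$$y^*\in 2J(x_k-x)+\operatorname{cone}\partial G(x_k)+N_C(x_k).$$
So there is $y_k^*\in\Psi(x_k)$ with $\|y^*-y_k^*\|=2\|x_k-x\|\to0$. Semi-continuity gives $y^*\in\Psi(x)$. ∎

**Lemma 3.2** *If $\Phi$ is (W)-usc at $x$ restricted to $C$, then $\Psi(x)\subseteq\Phi(x)$.*

*Proof* Since $\Phi(x)$ is a closed convex cone containing $N_C(x)$, it suffices to show $\partial G(x)\subseteq\Phi(x)$. By the bipolar theorem, we need $\langle u^*,d\rangle\le0$ for $u^*\in\partial G(x)$ and $d\in\Phi(x)^\circ$. Let $L$ be a Lipschitz constant of $G$ near $x$.

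Take $v\in\operatorname{cone}(C-x)$. For large $k$, the point $x_k=x+v/k$ lies in $C$, and we can choose $i_k\in\mathcal I(x_k)$ and $s_k^*\in\partial g_{i_k}(x_k)$. Then $s_k^*\in\Phi(x_k)\cap\partial G(x_k)$, so $\|s_k^*\|\le L$ for large $k$, and
$$\langle u^*,v\rangle\le k\big(G(x_k)-G(x)\big)\le\langle s_k^*,v\rangle .$$
A subsequence of $\{s_k^*\}$ converges weakly to some $s^*$ with $\|s^*\|\le L$. By semi-continuity $s^*\in\Phi(x)$, so $\langle s^*,d\rangle\le0$. Therefore
$$\langle u^*,v\rangle\le\langle s^*,v\rangle\le\langle s^*,v-d\rangle\le L\|v-d\|.$$
As $d\in N_C(x)^\circ=\overline{\operatorname{cone}(C-x)}$, we may let $v\to d$. This yields $\langle u^*,d\rangle\le0$. ∎

**Lemma 3.3** *Let $x_k\to x$ in $X$, $y_k^*\in\Psi(x_k)$ and $y_k^*\to y^*$ weakly. If $G(x_k)\ge0$ for all $k$, or if $G(p)<0$ for some $p\in C$, then $y^*\in N_K(x)$.*

*Proof* Suppose that $w\in C$ and $G(w)\le G(x_k)$ for all large $k$. Since $\{y_k^*\}$ is bounded, (3.1) gives
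$$\langle y^*,w-x\rangle=\lim_k\langle y_k^*,w-x_k\rangle\le0.$$
In the first case this applies to every $w\in K$. In the second, it applies to $w_t=(1-t)w+tp$ for $w\in K$ and $0<t<1$, because $G(w_t)<0=\lim_kG(x_k)$. Now let $t\to0$. ∎

**Theorem 3.1** *Let $X$ be reflexive, let $x\in C\cap\operatorname{bd}S$, and suppose that $\mathcal I(z)\ne\emptyset$ for all $z$ near $x$. With $(\Phi,\Psi)$ given by* (B) *(resp.* (A)*), consider the statements:*

(i) *$\Phi$ and $\Psi$ are (W)-usc at $x$.*

(ii) *$\Phi$ is (W)-usc at $x$, and $\Psi$ is (W)-usc at $x$ restricted to $C$.*

(iii) *The BCQ (resp. the Abadie CQ) relative to $C$ holds at $x$.*

(iv) *$\Phi$ and $\Psi$ are (W)-usc at $x$ restricted to $C$.*

*Then*

(1) (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv);

(2) *all four statements are equivalent if $\operatorname{int}S=\emptyset$, or $\operatorname{int}S\cap C\ne\emptyset$, or $x\in\operatorname{int}C$.*

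*Proof* (1) Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iv). Lemmas 3.1 and 3.2, with (3.2), give (iv)$\Rightarrow$(iii).

Assume (iii), so that $\Phi(x)=\Psi(x)=N_K(x)$ by (3.2). Since $\Phi\subseteq\Psi$, both multifunctions are semi-continuous along any sequence $x_k\to x$ to which Lemma 3.3 applies. It applies to every such sequence in $C$: if some $G(x_k)<0$, take $p=x_k$. This proves (iv).

(2) We show (iii)$\Rightarrow$(i). If $x\in\operatorname{int}C$, then (i) and (iv) coincide. Under either of the other two conditions, we check that Lemma 3.3 applies to every sequence $x_k\to x$. Suppose some $G(x_k)<0$. Then $\operatorname{int}S\ne\emptyset$, so there is $p\in\operatorname{int}S\cap C$. For small $\varepsilon>0$ the point $q=p+\varepsilon(p-x_k)$ lies in $S$, and convexity gives $(1+\varepsilon)G(p)\le G(q)+\varepsilon G(x_k)<0$. ∎

**Remark 3.1** Cases (B) and (A) contain Theorems 3.1 and 3.2 of [2], respectively. Parts (1) and (3) of those theorems follow from (1) above, and parts (2) and (4) from (2). The assumption in their part (3) that $C$ be a subspace is not needed.

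**Remark 3.2** Some condition is needed in (2). In $\mathbb R^2$ take $C=\{(a,b):b\ge0\}$, $x=(1,0)$ and the single constraint $g(a,b)=\sqrt{a^2+b^2}-a+b$. Then $S=\{a\ge0\ge b\}$ and $\nabla g(x)=(0,1)$, so $\Phi(x)=\{0\}\times\mathbb R=N_K(x)$ and (iii) holds. At $x_k=(1,-1/k)$ we have $N_C(x_k)=\{0\}\times(-\infty,0]$, while $\nabla g(x_k)$ has a negative first and a positive second coordinate. Thus $(-1,0)\in\Phi(x_k)\setminus\Phi(x)$ for all $k$, and (ii) fails.

## 4 Optimality Conditions for Constrained Best Approximation

Now $X$ is any real Banach space and $x_0\in K$. Let $P_K(x)$ be the set of points of $K$ nearest to $x$, and put
$$Z=\operatorname{span}(C-x_0),\qquad E=\bigcup_{i\in I(x_0)}\partial g_i(x_0),\qquad M=N_C(x_0)+N'(x_0).$$
With $H_{z^*}=\{z:\langle z^*,z-x_0\rangle\le0\}$ and $T=\overline{\operatorname{cone}(K-x_0)}$, define
$$K_S=C\cap(x_0+T),\qquad K_L=C\cap\bigcap_{z^*\in E}H_{z^*}.$$
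These are the sets $K_S(x_0)$ and $K_L(x_0)$ of [2]. Indeed, $T$ is the cone of sequentially feasible directions (we read the misprint $\{d_k\}\subset K$ in [2, Definition 4.2] as $\{d_k\}\subset X$). Also, by the Krein–Milman theorem, it makes no difference whether one uses all of $\partial g_i(x_0)$ or only its extreme points.

The family $\{C,H_{z^*}:z^*\in E\}$ has the *strong CHIP* at $x_0$ if the normal cone of its intersection at $x_0$ consists of the finite sums of normals to its members. As $N_{H_{z^*}}(x_0)=\operatorname{cone}\{z^*\}$, this means $N_{K_L}(x_0)=M$. Consider the statements:

(i) The BCQ relative to $C$ holds at $x_0$.

(ii) $K_S=K_L$, and $\{C,H_{z^*}:z^*\in E\}$ has the strong CHIP at $x_0$.

(iii) For all $x\in X$, $x_0\in P_K(x)$ exactly when $J(x-x_0)\cap M\neq\emptyset$.

(iv) For all $x\in X$, $x_0\in P_K(x)$ exactly when some element of $J(x-x_0)$ agrees on $C-x_0$ with an element of $M$.

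The next theorem contains [2, Theorem 4.1], which builds on Li and Ng [11] and assumes $Z$ reflexive for (i)$\Leftrightarrow$(ii). The proof of (iii)$\Leftrightarrow$(iv) is that of [2], and (2) is the usual duality map argument, carried out in $Z$.

**Theorem 4.1** *Let $x_0\in K$. Then*

(1) (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv);

(2) *all four statements are equivalent if $Z$ is reflexive and smooth.*

*Proof* (1) From $K\subseteq K_S\subseteq x_0+T$ we get $N_{K_S}(x_0)=N_K(x_0)$. For $z^*\in E$, the subgradient inequality gives $K\subseteq H_{z^*}$, and hence $x_0+T\subseteq H_{z^*}$. So $K_S\subseteq K_L$ and
$$M\subseteq N_{K_L}(x_0)\subseteq N_{K_S}(x_0)=N_K(x_0).$$
Under (ii) both inclusions are equalities, which gives (i). Under (i) they are again equalities. Then the strong CHIP holds, and $K_L-x_0\subseteq N_K(x_0)^\circ=T$, so $K_L=K_S$. Thus (i)$\Leftrightarrow$(ii).

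Proposition 2.1(c), applied to $\frac12\|x-\cdot\|^2$, gives
$$x_0\in P_K(x)\iff J(x-x_0)\cap N_K(x_0)\ne\emptyset, \tag{4.1}$$
so (i)$\Rightarrow$(iii). Functionals vanishing on $C-x_0$ belong to $N_C(x_0)$. Hence any functional that agrees on $C-x_0$ with an element of $M$ is itself in $M$. This proves (iii)$\Leftrightarrow$(iv).

(2) Assume (iii) and let $y^*\in N_K(x_0)$. Write $J_Z$ for the duality map of $Z$. By reflexivity there is $z\in Z$ with $y^*|_Z\in J_Z(z)$. A norm-preserving extension of $y^*|_Z$ lies in $J(z)\cap N_K(x_0)$, so $x_0\in P_K(x_0+z)$ by (4.1). Then (iii) provides $m^*\in J(z)\cap M$. Its restriction belongs to $J_Z(z)$, which is a singleton by smoothness. Thus $y^*$ agrees with $m^*$ on $Z$, whence $y^*\in M$. This proves (i). ∎
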